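# Privacy Limits the Lifetime of Edit-Robust Watermark Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private watermarks let an analyst measure language model usage in a corpus without exposing individual authors. Han and Hashimoto introduced them and left robustness to edits open. We show that every private watermark can be erased by a user who has no key, collects enough responses, and edits lightly. If the watermark survives random edits, such a user can also detect it.

We determine the required number of responses on the prompt that asks for $T$ fair coin flips. Fix the privacy level and a substitution rate $\delta\in(0,1/2)$, and let the corpus size satisfy $n\to\infty$ and $\log n=o(T)$. With $D=\log n/(2\log\frac1{1-2\delta})$, the best private watermark resists detection for $(T/D)^{(1/2+o(1))D}$ queries and erasure for $(T/D)^{(1+o(1))D}$ queries. On this prompt the attacks take time polynomial in these counts, so cryptographic assumptions cannot prevent them. Without privacy, the two thresholds are exponential in $T$ and infinite. The matching watermark is private for every prompt and needs no computational assumption, but it is not computationally efficient.

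## 1 Introduction

Han and Hashimoto (2026) propose watermarks that change the probability of any response by at most a factor $e^{\pm\varepsilon}$, even given the key. One text then reveals little, while a corpus reveals the prevalence of watermarked text. Their Red-Green Sequence (RGS) watermark hashes the whole response, so a single edit destroys its signal. They suggest locality sensitive hashing or error correcting codes as remedies.

Without privacy, codes work very well. Under computational assumptions, pseudorandom codes give watermarks that survive a constant rate of edits, and that efficient users can neither notice nor remove within that edit budget (Christ and Gunn, 2024; Alrabiah et al., 2025). We ask how much of this security a private watermark can keep. We measure it by the *lifetime* of a key, the number of responses that can be released before a user detects or erases the watermark.

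We find that privacy bounds this lifetime. A private watermark has a bounded likelihood ratio, so only a low-dimensional part of its signal remains visible after random edits. A user can learn that part from samples and cancel it by occasionally regenerating a response. The published corpus is then statistically close to an unwatermarked one, even for the key holder.

On the coin-flip prompt this gives a trilemma. At any constant rate of random substitutions, no watermark has all three of the following properties:

- local privacy at a fixed $\varepsilon$;
- prevalence MSE $O(1/n)$, uniformly in the text length;
- undetectability by polynomial-time users.

We then show that both attacks have the optimal exponent on this prompt. We construct a private watermark from a random polynomial of even degree. Within its query budget, it withstands users with unlimited computation who choose their prompts, select which responses to publish, and coordinate their substitutions.

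## 2 Related Work

Our privacy definition and sampling model are those of Han and Hashimoto (2026). Ye (2026) bounds the prevalence of edited text for two non-private watermarks under a stochastic edit model. Neither work studies editors who learn from many responses.

The closest attack is that of Christ et al. (2025, Section 4.4). They give a quasipolynomial distinguisher for a class of pseudorandom codes, including those that contain a random string and a noise-tolerant predicate of it. They then avoid the attack with a code of conjecturally subexponential security. We show that a private watermark has no such escape, whatever its structure. We also obtain erasure, and prove matching lower bounds.

Garg, Gunn and Wang (2025) rule out black-box constructions of pseudorandom codes, whereas our attacks apply under any assumption. Zhang et al. (2024) remove arbitrary watermarks by editing until a random walk mixes, and Francati et al. (2025) locate the corruption rate at which robustness becomes impossible. Our erasure attack works at every fixed positive rate. Jovanović, Staab and Vechev (2024) demonstrate empirically that particular watermarks can be learned.

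Our attacks adapt low-degree learning (Linial, Mansour and Nisan, 1993; Klivans, O'Donnell and Servedio, 2004) and quadratic goodness-of-fit tests (Ingster and Suslina, 2003). Our watermark is a higher-degree version of spread spectrum watermarking (Cox et al., 1997). It uses the rejection rule of RGS with a soft color, the embedding of Christ and Gunn (2024), and matching pursuit (Mallat and Zhang, 1993).

## 3 Problem Setup

### 3.1 Private watermarks and audits

Let $p$ be the base model's distribution on a finite set $\mathcal Y$ of responses to a prompt. A watermark draws a key $k$ once, and then answers queries independently from a distribution $q_k$. It is *$\varepsilon$-private* if
$$e^{-\varepsilon}p(y)\le q_k(y)\le e^{\varepsilon}p(y)$$
for all prompts, keys and responses.

An *audit* is a test that sees the key and a corpus of $n$ texts, and may flag the corpus. It *catches* a process if it flags that process's corpus with probability at least $0.9$, and flags $n$ independent samples from $p$ with probability at most $0.1$. Probabilities include the draw of the key. An audit only has to separate prevalence $0$ from prevalence $1$, so defeating all audits also defeats all prevalence estimators.

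### 3.2 Users without the key

A *$(Q,\delta)$-editor* has no key and makes at most $Q$ queries. It publishes $n$ texts of length $T$, each obtained from a different response by at most $\delta T$ substitutions. A watermark is *$Q$-undetectable* if no keyless user with $Q$ queries distinguishes it from the base model with advantage above $0.1$. Users know the scheme and have unlimited computation, but cannot query the audit.

The *coin-flip prompt* has $p$ uniform on $\{\pm1\}^T$. For this prompt we define two lifetimes.

- $Q_{\rm erase}$ is the supremum of all $Q$ such that some $\varepsilon$-private watermark has an audit that catches every $(Q,\delta)$-editor.
- $Q_{\rm detect}$ is the supremum of all $Q$ such that some $\varepsilon$-private, $Q$-undetectable watermark has an audit that catches $n$ responses whose tokens are flipped independently with probability $\delta$.

### 3.3 The lifetime of a key

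**Theorem 1 (Key lifetime).** *Fix $\varepsilon>0$ and $\delta\in(0,1/2)$. Let $T\to\infty$ and $n\to\infty$ with $\log n=o(T)$, and put*
$$D=\frac{\log n}{2\log\frac1{1-2\delta}}.$$
*Then, on the coin-flip prompt,*
$$\log Q_{\rm detect}=\left(\tfrac12+o(1)\right)D\log\frac TD,\qquad \log Q_{\rm erase}=(1+o(1))\,D\log\frac TD.$$
*The upper bounds come from attacks that do not depend on the watermark and run in time $(T/D)^{O(D)}$.*

The proof is in Appendix A.3. For corpora of polynomial size, both lifetimes are at most $T^{O(\log T)}$.

The limit is caused by privacy. Without it, choose $\delta'\in(\delta,1/2)$ and $0<c<1-H_2(\delta')$, where $H_2$ is binary entropy. Let the key be a list of $\lceil2^{cT}\rceil$ uniform strings, and answer each query with a random entry. Flag any text within distance $\delta'T$ of the list. False positives are exponentially rare, no editor escapes, and $Q$ queries give detection advantage at most $Q^22^{-cT}$. Thus $Q_{\rm erase}=\infty$ and $Q_{\rm detect}=2^{\Omega(T)}$ already for $n=1$.

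## 4 Attacking a Private Watermark

### 4.1 Algorithm

The attacks apply to any base distribution $p$. Let $K$ be a random edit, modeled as a Markov kernel that is reversible with respect to $p$. One example is resampling random tokens from their conditional distribution. The user knows $p$ and $K$.

Let $1,\phi_1,\phi_2,\dots$ be an orthonormal eigenbasis of $K$ in $L^2(p)$, with eigenvalues $1,s_1,s_2,\dots$. Define
$$\kappa=e^{\varepsilon}+e^{-\varepsilon}-2,\qquad N=10^4n\kappa e^{4\varepsilon},\qquad S=\{j\ge1:s_j^2>1/N\},\qquad r=|S|.$$
Informally, $r$ counts the directions in which $n$ edited texts can display a private signal.

> **Algorithm 1: Erasure**
>
> 1. Collect $\lceil10^4ne^{5\varepsilon}(r+1)\rceil$ responses. For $j\in S$, let $\hat g_j$ be the average of $\phi_j$ over them.
> 2. Let $\hat u$ be the function $1+\sum_{j\in S}s_j\hat g_j\phi_j$, clipped to $[e^{-\varepsilon},e^{\varepsilon}]$.
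> 3. Request a fresh response, apply $K$ once to get $Z$, and keep $Z$ with probability $e^{-\varepsilon}/\hat u(Z)$.
> 4. Repeat step 3 until $n$ texts are kept, and publish them. If $\lceil100ne^{2\varepsilon}\rceil$ attempts do not suffice, publish any $n$ responses.

**Proposition 1 (Erasure).** *For every $\varepsilon$-private watermark and every key, the output of Algorithm 1 is within total variation $0.02$ of $p^{\otimes n}$. The algorithm uses $O(e^{5\varepsilon}n(r+1))$ queries.*

Every published text comes from the model, yet the corpus looks like one with prevalence zero. Any prevalence estimator therefore has MSE at least $0.98/4$ on one of these two corpora.

Detection is cheaper, since the user only has to notice that the learned coefficients are nonzero.

**Proposition 2 (Detection).** *Suppose an $\varepsilon$-private watermark has an audit that catches $n$ responses edited independently by $K$. Then a keyless user detects it with advantage above $1/2$ using $O(e^{\varepsilon}n\sqrt r)$ queries.*

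Both proofs are in Appendix A.1.

### 4.2 Consequences

For independent flips on the coin-flip prompt, the $\phi_j$ are parities, and $S$ contains only those of low degree. Both attacks then run in time polynomial in $n$, $r$ and $T$.

**Corollary 1 (Trilemma).** *Fix $\varepsilon>0$ and $\delta\in(0,1/2)$, and consider $\varepsilon$-private watermarks on the coin-flip prompt as $T\to\infty$.*

1. *For fixed $n$, there is a $(T^{O(1)},\delta)$-editor, running in polynomial time, that no audit catches.*
2. *Suppose a prevalence estimator has MSE at most $C/n$, with $C$ independent of $T$, when watermarked texts undergo independent flips at rate $\delta$. Then a keyless user detects the watermark in polynomial time.*

For other models, $r$ can be bounded through mixing. Reversibility gives
$$\sum_yp(y)\,\chi^2\big(K^\ell(y,\cdot)\,\|\,p\big)=\sum_{j\ge1}s_j^{2\ell}.$$
If $\ell$ rounds of editing bring this sum below $1$, then $r\le N^\ell$. So a *single* round erases any private watermark after $O_{\varepsilon,\ell}(n^{\ell+1})$ queries. We claim no running time in this generality.

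A provider might keep state, for example by rotating subkeys. As long as the audit sees only the key and the texts, this raises the cost of erasure at most polynomially.

**Fact 1 (Stateful decoders).** *Suppose each response is $\varepsilon$-private conditional on the key and all earlier responses. Let $M$ be the query bound of Algorithm 1. Then Proposition 1 holds, with $0.04$ in place of $0.02$, for an attack using $O(M^3\log(2|\mathcal Y|))$ queries.*

## 5 The Polynomial Seed Watermark

### 5.1 Algorithm

To delay these attacks, a watermark should spread its signal over many directions of the highest degree that survives editing. We take all texts to have $T$ tokens. Fix an even degree $d$ and a public red-green coloring of the vocabulary, with the two coin-flip tokens colored differently. We identify color sequences with unit vectors in $\Omega=\{\pm T^{-1/2}\}^T$, green being positive.

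The key is a standard Gaussian vector $k\in\mathbb R^{T^d}$. It defines the polynomial $f_k(x)=\langle k,x^{\otimes d}\rangle$ on $\mathbb R^T$. Write $\sigma(u)=1/(1+e^{-u})$.

> **Algorithm 2: Generation**
>
> 1. Draw $X$ uniformly from $\Omega$ and accept it with probability $\exp(\varepsilon\sigma(f_k(X))-\varepsilon)$. Repeat until some $X$ is accepted, and call it the *seed*.
> 2. At position $t$, let $a_t$ be the model's probability of a green token. Choose green with probability $a_t+\operatorname{sign}(X_t)\min(a_t,1-a_t)$.
> 3. Draw the token from the model, conditioned on the chosen color, and move to the next position.

**Proposition 3 (Privacy and undetectability).** *Algorithm 2 is $\varepsilon$-private for every prompt. It is $Q$-undetectable, even under adaptive prompts, for $Q\le e^{-\varepsilon}(T/d)^{d/2}/2000$.*

### 5.2 Auditing

The natural statistic is the sum of $f_k$ over the corpus. An editor can inflate its variance by making the texts resemble one another. The audit therefore removes common components first.

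> **Algorithm 3: Audit with parameters $m,\eta$**
>
> 1. Sample $m$ texts from the corpus, uniformly with replacement. Let $z_1,\dots,z_m$ be their color vectors.
> 2. For $t=1,\dots,m$, start from $y=z_t$. While some $s<t$ has $|\langle y,y_s\rangle|>\eta$, take the least such $s$ and replace $y$ by $y-\langle y,y_s\rangle y_s$. Call the result $y_t$.
> 3. Flag the corpus if $m^{-1/2}\sum_tf_k(y_t)>4$.

The *balance* of a response is $\frac2T\sum_t\min(a_t,1-a_t)$. It measures the entropy available for embedding the seed, and equals $1$ on the coin-flip prompt.

**Proposition 4 (Security against editors).** *Fix $\varepsilon>0$, $\lambda,h\in(0,1]$, $\delta\ge0$ and $0<\rho<h-2\delta$. There are constants $C,d_0$ with the following property. For even $d$ with $d_0\le d=o(T)$, and $T$ large enough, there are parameters $m,\eta$ such that:*

1. *Algorithm 3 flags any corpus that is independent of the key with probability at most $0.02$.*
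2. *Let a keyless user make at most*
$$Q=\left\lfloor\frac{\rho^{8d}}{CT^2}\left(\frac Td\right)^d\right\rfloor$$
*adaptive queries, with arbitrary prompts, and output a corpus of $n\ge C\rho^{-2d}$ texts. Call the corpus* marked *if at least $\lambda n$ of its texts come from distinct responses of balance at least $h$ by at most $\delta T$ substitutions each. Then the probability that it is marked and not flagged is at most $0.05$.*

The remaining texts are arbitrary, and no diversity assumption is needed.

The main difficulty is that the user can steer each edit using all $Q$ responses. This is why $d$ is even. Shifting the key in the direction $y^{\otimes d}$ raises $f_k$ everywhere, so the evidence for that shift is a centered sum of nonnegative terms. Such a sum has a Gaussian lower tail, which is strong enough for a union bound over everything the audit could sample. The proofs are in Appendix A.2.

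## 6 Discussion

On the coin-flip prompt, Theorem 1 gives the exchange rate between corpus size and key lifetime. Multiplying $n$ by $(1-2\delta)^{-2}$ buys one more degree, and no hash or code improves on this to leading order. The result is asymptotic. For long texts and light edits the optimal lifetime is very large, so it does not rule out secure deployment.

Several questions remain. Our key has $T^d$ entries, and it is open whether a polynomial-time decoder can reach the same exponents under a standard assumption. Against adversarial editors we certify that a constant fraction of the corpus is watermarked, but do not estimate that fraction. Finally, our construction handles only substitutions. Insertions, deletions or access to the audit may shorten the lifetime further.

## A Proofs

### A.1 Attack proofs

Fix the key, let $L=q_k/p$, and take norms in $L^2(p)$. Averaging $(L-e^{-\varepsilon})(e^{\varepsilon}-L)\ge0$ under $p$ gives $\|L-1\|^2\le\kappa$. Put $g_j=\mathbb E_{q_k}\phi_j$, so that $\sum_jg_j^2\le\kappa$. By reversibility, an edited response has density
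$$u=KL=1+\sum_js_jg_j\phi_j\in[e^{-\varepsilon},e^{\varepsilon}]$$
with respect to $p$. The definition of $S$ gives
$$\sum_{j\notin S}s_j^2g_j^2\le\frac\kappa N=\frac{10^{-4}e^{-4\varepsilon}}{n}.\tag{1}$$
For any density $w$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{TV}\big((wp)^{\otimes n},p^{\otimes n}\big)^2\le\tfrac n2\|w-1\|^2.\tag{2}$$

#### Proof of Proposition 1

Each $\hat g_j$ is unbiased, and $\mathbb E_{q_k}\phi_j^2\le e^\varepsilon$. Clipping does not increase the pointwise error. With (1) and the sample size in step 1, we get
$$\mathbb E\|\hat u-u\|^2\le2\cdot10^{-4}e^{-4\varepsilon}/n.$$

Condition on $\hat u$ and ignore the cap in step 4. The kept texts are independent with density $w=u/(c\hat u)$, where $c=\mathbb E_p[u/\hat u]\ge e^{-\varepsilon}$. Hence
$$\|w-1\|^2=c^{-2}\operatorname{Var}_p(u/\hat u)\le e^{2\varepsilon}\|u/\hat u-1\|^2\le e^{4\varepsilon}\|u-\hat u\|^2.$$
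By (2) and Jensen's inequality, the output is within $0.01$ of $p^{\otimes n}$. Each attempt succeeds with probability $e^{-\varepsilon}c\ge e^{-2\varepsilon}$. By Markov's inequality, the cap matters with probability at most $0.01$. ∎

#### Proof of Proposition 2

The audit has advantage at least $0.8$. So with probability at least $0.6$ over the key, $(up)^{\otimes n}$ and $p^{\otimes n}$ are at distance at least $1/2$. For such a key, (2) gives $\|u-1\|^2\ge1/(2n)$. Then (1) gives $A:=\sum_{j\in S}g_j^2\ge1/(4n)$, and in particular $r\ge1$.

Compute empirical coefficient vectors $\hat g,\hat g'\in\mathbb R^S$ from two independent batches of $b=\lceil1000ne^\varepsilon\sqrt r\rceil$ responses. Report a watermark if $\langle\hat g,\hat g'\rangle>1/(8n)$.

The covariance matrix of $(\phi_j)_{j\in S}$ under $q_k$ has operator norm at most $e^\varepsilon$. The statistic therefore has mean $A$ and variance at most $2e^\varepsilon A/b+e^{2\varepsilon}r/b^2$. For the keys above, Chebyshev's inequality bounds the probability of a miss by
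$$32ne^\varepsilon/b+64n^2e^{2\varepsilon}r/b^2<0.04.$$
Under $p$ the mean is $0$ and the variance is $r/b^2$, so a false report has probability below $0.01$. The advantage exceeds $0.6\cdot0.96-0.01>1/2$. ∎

#### Proof of Fact 1

Collect $Q'$ responses, draw $M$ of them with replacement, and feed these to Algorithm 1. Let $\hat q$ be the empirical distribution of the $Q'$ responses, and $\bar q$ the average of their conditional distributions. Then $\bar q$ is $\varepsilon$-private, so Proposition 1 applies to independent samples from it.

Fix the key and an event for the output. Let $\psi:\mathcal Y^M\to[0,1]$ be the probability of this event given the algorithm's inputs. Replacing one coordinate at a time gives
$$|\hat q^{\otimes M}\psi-\bar q^{\otimes M}\psi|\le M\max_{\psi'}|(\hat q-\bar q)\psi'|,$$
where $\psi'$ ranges over the at most $M|\mathcal Y|^M$ restrictions of $\psi$ to one coordinate.

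Each $(\hat q-\bar q)\psi'$ is an average of $Q'$ martingale differences with range at most $1$. The right side thus has mean at most $M\sqrt{\log(2M|\mathcal Y|^M)/(2Q')}$. Some response is drawn twice with probability at most $M^2/Q'$, in which case we publish any $n$ responses. Both quantities are at most $0.01$ for a suitable $Q'=O(M^3\log(2|\mathcal Y|))$. ∎

### A.2 Watermark proofs

Let $U$ be uniform on $\Omega$. Given $k$, the seeds are independent with law $\mu_k(x)\propto e^{\varepsilon\sigma(f_k(x))}U(x)$, so $e^{-\varepsilon}\le\mu_k/U\le e^\varepsilon$. Even moments of a Rademacher sum are at most the corresponding Gaussian moments. For $\|y\|\le1$, this and the AM–GM inequality give
$$\mathbb E_{x\sim U}\langle y,x\rangle^{2d}\le\frac{(2d-1)!!}{T^d}\le v:=\left(\frac dT\right)^d.\tag{3}$$

#### Proof of Proposition 3

With a uniform seed, steps 2 and 3 sample exactly from the base model. Privacy follows from the bounds on $\mu_k/U$.

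For undetectability, it suffices to compare $Q$ seeds with $U^{\otimes Q}$. Consider the first $M=\lceil40e^\varepsilon Q\rceil$ proposals $x_i$. Given the proposals, their scores $f_k(x_i)$ are centered Gaussian with covariance $\Sigma_{ij}=\langle x_i,x_j\rangle^d$.

We have $\mathrm{TV}(N(0,\Sigma),N(0,I))\le2\|\Sigma-I\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality, using $t-\log(1+t)\le t^2$ for each eigenvalue $t$ of $\Sigma-I$.

By (3), replacing the scores with independent standard Gaussians costs at most $2M\sqrt v\le0.041$ in total variation. After this replacement, the accepted proposals are independent and uniform. In each of the two experiments, $M$ proposals yield fewer than $Q$ seeds with probability at most $1/40$. The total is below $0.1$. ∎

#### Parameters for Proposition 4

Choose a constant $\eta>0$ with $\rho+2\eta\le h-2\delta$ and $\eta\le\rho^2/2$. Set
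$$B=\varepsilon+2+\log\frac{2000}\lambda,\qquad m=\left\lceil\left(\frac{88}{\lambda\varepsilon\,\sigma'(B+1)}\right)^2\rho^{-2d}\right\rceil.$$
For large enough $C$ and $d_0\ge8$,
$$m\eta^d\le1,\qquad e^{-\lambda m/16}\le0.01,\qquad n\ge\frac{4m}{\lambda\eta^4},\qquad Qm^4T^2v\le1.\tag{4}$$
Also $Q\ge1$ for large $T$, and $\log Q\le d\log(T/d)=o(T)$. Implicit constants below depend only on the fixed parameters.

Let $\mathbf X=(X_1,\dots,X_Q)$ now denote the list of seeds. Let $\omega$ collect the coins of the user, the token sampler and the audit, so that $\omega$ is independent of $(k,\mathbf X)$. The responses, the corpus and the vectors $y_t$ are functions of $(\mathbf X,\omega)$.

Put $\tau=\min(\eta^4/2,\,T^{-2/d})$. For each $k$ and $x\in\Omega$, Hoeffding's inequality gives
$$\mu_k\{x':|\langle x,x'\rangle|>\tau\}\le\beta:=2e^\varepsilon e^{-\tau^2T/2}.$$
We claim $Q^2\beta=o(1)$. If $d\le\log T$, then $\tau^2T\ge\sqrt T$ for large $T$, while $\log Q\le\log^2T$. Otherwise $\tau$ is bounded below by a constant, while $\log Q=o(T)$. Hence, with probability $1-o(1)$,
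$$|\langle X_j,X_l\rangle|\le\tau\quad\text{for all }j\ne l.\tag{5}$$

#### Shifting the key

For $H\in\mathbb R^{T^d}$ define
$$\Delta_H(x)=\varepsilon\sigma\big(f_k(x)+f_H(x)\big)-\varepsilon\sigma\big(f_k(x)\big),$$
$$\Lambda(H)=\sum_{j}\log\frac{\mu_{k+H}(X_j)}{\mu_k(X_j)}=\sum_j\Delta_H(X_j)-Q\log\mathbb E_{\mu_k}e^{\Delta_H}.$$
The next lemma is a form of the Cameron–Martin formula in which the direction may depend on the seeds.

**Lemma 1.** *If $H$ is a function of $(\mathbf X,\omega)$, then for every $a>0$,*
$$\Pr\left[\langle k,H\rangle\le\Lambda(H)-\tfrac12\|H\|^2-a\right]\le e^{-a}.$$

*Proof.* Let $\gamma$ be the Gaussian density of $k$. For fixed values of $\mathbf X$ and $\omega$,
$$\gamma(k)\prod_j\mu_k(X_j)\cdot e^{\Lambda(H)-\langle k,H\rangle-\|H\|^2/2}=\gamma(k+H)\prod_j\mu_{k+H}(X_j).$$
The integral of the right side over $k$ is the marginal probability of $\mathbf X$. Summing over $\mathbf X$ shows that the exponential has mean $1$. Apply Markov's inequality. ∎

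We only use shifts $H=\sum_{t\le m}b_ty_t^{\otimes d}$ with $|b_t|\le1$ and $\|y_t\|\le1$. For these, $|\Delta_H|\le\varepsilon\min(1,|f_H|)$, and (3) gives
$$\mathbb E_{\mu_k}\Delta_H^2\le V:=\varepsilon^2e^\varepsilon m^2v.$$
By (4), $QV=O(1/(mT)^2)$ and $m\sqrt V=O(1/T)$. Moreover $\log\mathbb E_{\mu_k}e^{\Delta_H}\le\mathbb E_{\mu_k}\Delta_H+e^\varepsilon V$ and $|\mathbb E_{\mu_k}\Delta_H|\le\sqrt V$. So for every $J\subseteq[Q]$ with $|J|\le m$,
$$\Lambda(H)\ge\sum_{j\in J}\Delta_H(X_j)+R(H,J)-O(1/T),\tag{6}$$
where
$$R(H,J)=\sum_{j\notin J}\big(\Delta_H(X_j)-\mathbb E_{\mu_k}\Delta_H\big).$$

We first show that the user cannot select seeds at which $\sigma$ is saturated.

**Lemma 2.** *For any index $j^*\in[Q]$ that is a function of $(\mathbf X,\omega)$,*
$$\Pr[|f_k(X_{j^*})|\ge B]\le\lambda/1000+o(1),$$
*uniformly in the choice of that function.*

*Proof.* Fix $j$ and a sign, let $H=\pm X_j^{\otimes d}$, and condition on $k$ and $X_j$. The variables
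$$\xi_l=\Delta_H(X_l)\mathbf 1\{|\langle X_l,X_j\rangle|\le\tau\},\qquad l\ne j,$$
are independent and bounded in absolute value by $\varepsilon\tau^d\le\varepsilon/T^2$. Their total variance is at most $QV=O(T^{-2})$. By Bernstein's inequality, their centered sum is below $-1/2$ with probability $e^{-\Omega(T^2)}$.

The truncation changes the sum of the means by at most $Q\varepsilon\beta=o(1)$, and changes no term on the event (5). A union bound shows that, with probability $1-o(1)$, we have $R(\pm X_j^{\otimes d},\{j\})\ge-1$ for all $j$ and both signs.

On this event, (6) gives $\Lambda(\pm X_{j^*}^{\otimes d})\ge-\varepsilon-3/2$ for large $T$. Apply Lemma 1 to these two unit vectors with $a=\log(2000/\lambda)$. ∎

#### Removing common components

**Lemma 3.** *Step 2 of Algorithm 3 terminates, with $\|y_t\|\le1$ and $|\langle y_s,y_t\rangle|\le\eta$ for $s\ne t$.*

*Suppose also that (5) holds, and that at least $\lambda n$ texts are matched to distinct seeds, each with inner product at least $\rho+\eta$. Then, with probability at least $0.99$ over the audit's draws, there are at least $\lambda m/4$ draws $t$ of matched texts whose seeds $X_j$ are distinct and satisfy $\langle y_t,X_j\rangle\ge\rho$.*

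*Proof.* By induction $\|y_s\|\le1$, so an update with coefficient $a=\langle y,y_s\rangle$ lowers $\|y\|^2$ by at least $a^2>\eta^2$. This proves the first claim. It also shows that the coefficients used for one $y_t$ satisfy $\sum|a|\le\sum a^2/\eta\le1/\eta$.

Say that $y_s$ *blocks* $X_j$ if $|\langle y_s,X_j\rangle|>\eta^2$. Suppose it blocks $b$ seeds. Summing these seeds with suitable signs and using (5) gives
$$b\eta^2\le\Big\|\sum\pm X_j\Big\|\le\sqrt{b+b^2\eta^4/2},$$
so $b\le2/\eta^4$. By (4), at most $\lambda n/2$ seeds are ever blocked.

Call a draw a *success* if it picks a matched text whose seed no earlier $y_s$ blocks. Given the earlier draws, this has probability at least $\lambda/2$. By a Chernoff bound, there are at least $\lambda m/4$ successes except with probability $e^{-\lambda m/16}\le0.01$.

At a success,
$$\langle y_t,X_j\rangle\ge\rho+\eta-\eta^2\cdot\frac1\eta=\rho.$$
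Since $\rho>\eta^2$, this seed is blocked afterwards. Successes therefore have distinct seeds. ∎

#### Proof of Proposition 4

The audit statistic is $\langle k,H\rangle$ with $H=m^{-1/2}\sum_ty_t^{\otimes d}$. By Lemma 3 and (4), $\|H\|^2\le1+m\eta^d\le2$. If the corpus is independent of $k$, the statistic is conditionally Gaussian, and exceeds $4$ with probability at most $e^{-4}<0.02$. This proves part 1. We prove part 2 in three steps.

*Step 1: many sampled texts retain their seeds.* Consider one response, and let $b_t,c_t\in\{\pm1\}$ be its seed sign and token color at position $t$. With a uniform seed, $b_tc_t$ has conditional mean $2\min(a_t,1-a_t)$ given the past. By Azuma's inequality, the inner product of the seed and color vectors falls more than $\eta$ below the balance with probability at most $e^{-\eta^2T/2}$.

Under $\mu_k$ this probability grows by at most $e^\varepsilon$, whatever the prompt. So with probability $1-o(1)$, none of the $Q$ responses has such a shortfall. Substitutions lower the inner product by at most $2\delta$. A marked corpus then has a matching as in Lemma 3, which we choose by a fixed rule.

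Apply Lemma 2 to the seed matched to each draw, using $X_1$ when there is none. By Markov's inequality, fewer than $\lambda m/8$ draws have a seed with $|f_k|\ge B$, except with probability $0.008+o(1)$.

Combine this with Lemma 3. Outside an event of probability $0.018+o(1)$, a marked corpus yields a set $J$ with $\lambda m/8\le|J|\le m$ such that each $j\in J$ has $|f_k(X_j)|<B$ and $\langle y_t,X_j\rangle\ge\rho$ for some $t$. Since $d$ is even, $f_H(X_j)\ge\rho^d/\sqrt m$ for these $j$. Hence
$$\sum_{j\in J}\Delta_H(X_j)\ge\frac{\lambda m}8\cdot\varepsilon\,\sigma'(B+1)\frac{\rho^d}{\sqrt m}\ge11.\tag{7}$$

*Step 2: the other seeds cannot cancel this gain.* For independent nonnegative variables $\xi_j$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\Pr\Big[\sum_j(\xi_j-\mathbb E\xi_j)\le-1\Big]\le\exp\left(-\frac1{2\sum_j\mathbb E\xi_j^2}\right)$$
(Maurer, 2003).

Fix $k$, a set $J'$, and any value $H'$ that the audit can produce. Since $d$ is even, $f_{H'}\ge0$, and so $\Delta_{H'}\ge0$. Therefore
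$$\Pr[R(H',J')\le-1\mid k]\le e^{-1/(2QV)}=e^{-\Omega(m^2T^2)}.$$
The vector $H'$ is determined by $z_1,\dots,z_m$, so it has at most $2^{mT}$ values. There are at most $(Q+1)^m=e^{o(mT)}$ sets $J'$ of size at most $m$. With probability $1-o(1)$, we thus have $R(H',J')>-1$ for all of these pairs at once. This includes the pair $(H,J)$ from Step 1.

*Step 3: conclusion.* By (6) and (7), $\Lambda(H)\ge9$ for large $T$. Lemma 1 with $a=4$ gives $\langle k,H\rangle>9-1-4=4$, except with probability $e^{-4}$. The total failure probability is $0.018+e^{-4}+o(1)<0.05$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Upper bounds.* Independent flips at rate $\delta$ have eigenvalue $(1-2\delta)^j$ on each of the $\binom Tj$ parities of degree $j$. So $S$ contains only degrees below
$$D'=\frac{\log N}{2\log\frac1{1-2\delta}}=(1+o(1))D,$$
and $r\le(eT/D')^{D'}$. Since $T/D\to\infty$, we have $\log n=O(D)=o(D\log(T/D))$. Proposition 2 now gives the upper bound on $Q_{\rm detect}$.

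For erasure, let $M=\lceil100ne^{2\varepsilon}\rceil$ and run Algorithm 1 with flip rate
$$\delta-\sqrt{\log(100M)/(2T)}=\delta-o(1).$$
By Hoeffding's inequality, no attempt flips more than $\delta T$ tokens, except with probability $0.01$. In that event, publish unedited responses instead. The result is a valid editor whose output is within $0.03$ of $p^{\otimes n}$, so no audit catches it. The change of rate multiplies $D'$ by $1+o(1)$, which gives the upper bound on $Q_{\rm erase}$.

Both attacks only evaluate the $r$ parities on their samples. Since $D\to\infty$ and $D=o(T)$, we have $\log T=o(D\log(T/D))$, so the running time is $(T/D)^{O(D)}$.

*Lower bounds.* Fix $\rho\in(0,1-2\delta)$, and choose $\delta^+>\delta$ with $\rho<1-2\delta^+$. Apply Proposition 4 with $\lambda=h=1$ and edit rate $\delta^+$. Let $d$ be the largest even integer with $C\rho^{-2d}\le n$. Then
$$d=(1+o(1))\frac{\log n}{2\log(1/\rho)},$$
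so $d\to\infty$ and $d=o(T)$. The audit catches every $(Q,\delta^+)$-editor for
$$\log Q=d\log(T/d)-O(d+\log T)=(1-o(1))\,d\log(T/d).$$

In particular $Q\ge n$. With probability $1-o(1)$, independent flips at rate $\delta$ change at most $\delta^+T$ tokens in each of $n$ responses. The audit therefore catches that process too, and Proposition 3 gives $\log Q_{\rm detect}\ge(\frac12-o(1))\,d\log(T/d)$. Finally, $\log(T/d)\sim\log(T/D)$. Letting $\rho\uparrow1-2\delta$ proves Theorem 1.

*The corollary.* For fixed $n$, the degree $D'$ is bounded, so $r=T^{O(1)}$ and both attacks take polynomial time. This gives part 1. For part 2, take $n=\lceil40C\rceil$ and flag when the estimate exceeds $1/2$. By Markov's inequality, this audit errs with probability at most $4C/n\le0.1$ at each of the prevalences $0$ and $1$. Proposition 2 applies. ∎
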